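# Pay the Logarithm, Not the Rank: Markov State Models for Hilbert–Schmidt Transfer Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-based model of a transfer operator $T$ can omit whole components of a system. Kozdoba and Mannor (2026) proposed crediting coordinates with the $\sigma$-algebra they generate, and proved a saving for product systems and for systems of low intrinsic dimension. We show that the saving requires neither structure.

For every Hilbert–Schmidt transfer operator, $O(\varepsilon^{-1}\log(2\|T\|_{\rm HS}^2))$ *binary* coordinates predict every square-integrable observable within a factor $1+\varepsilon$ of the mean squared error available from the full state. The bound is optimal in both parameters, and it is exponentially smaller than the rank a span may need. For a stationary chain, the Markov state model on these coordinates reproduces all multi-time correlations to within $\sqrt{5\varepsilon}$, uniformly in the horizon. The bounds involve no dimension, smoothness, reversibility or spectral gap.

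The choice of score matters. The $\chi^2$ algebra objective can discard the slowest mode even with exponentially more bits than necessary. In contrast, every local optimum of the deterministic information bottleneck has the prediction guarantee.

## 1 Introduction

A standard way to reduce a stochastic dynamical system is to keep the leading singular functions of its transfer operator $T$ (Wu and Noé, 2020; Mardt et al., 2018). The cost is governed by $R=\|T\|_{\rm HS}^2$: a squared error $\varepsilon$ in operator norm can require rank of order $R/\varepsilon$. Since $R$ multiplies across independent components, this cost can be exponential in the size of the system.

Kozdoba and Mannor (2026) observed that a smaller rank budget fills with products of slow modes and may leave other components out entirely. They called this *linear masking*. Their remedy is to allow every function of the coordinates, so that products need not be bought separately.

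**The price of an algebra.** How much does this save in general? Their budget theorem gives $\lfloor2d^*\rfloor+1$ real coordinates, where $d^*$ is a box dimension of the dynamics. The coordinates are read at infinite precision, and $d^*$ counts a degree of freedom however quickly it relaxes. A system with a few slow variables and a large fast bath therefore receives no reduction. Their other calculation assumes independent components. For a general system it remained open whether an algebra, at finite precision, is any cheaper than a span.

**A logarithmic budget.** We show that $O(\varepsilon^{-1}\log 2R)$ bits always suffice (Theorem 4.2). The only hypothesis is $R<\infty$, the standing assumption of the variational literature. The same bits serve all observables, including those supported on rare states. The error is relative, so an observable that is almost perfectly predictable from the state is almost perfectly predictable from the bits. Independent components turn out to be the most expensive case, up to a constant (Proposition 4.4).

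**One model for all horizons.** The bits define a Markov state model with $(2R)^{O(1/\varepsilon)}$ states. Because the one-step error is relative, it does not accumulate. The model approximates every power of $T$, and the first-passage law of every measurable set, with one error bound (Theorem 4.3).

**Which score finds the algebra.** The $\chi^2$ objective of Kozdoba and Mannor does not attain this budget. Given a number of bits linear in $R$, its maximizer can be independent of the slowest mode (Proposition 4.5). Shannon information with an entropy penalty does attain the budget in average code length, and local optimality is enough (Theorem 4.6).

## 2 Related Work

The approximation theory of Markov state models bounds the error of a *given* partition through the projection error of the dominant eigenfunctions (Sarich et al., 2010; Djurdjevac et al., 2012). It does not determine how many states are needed. Existing reduction guarantees use additional structure, such as a low-dimensional transition manifold (Bittracher et al., 2018), low rank or lumpability (Zhang and Wang, 2020), or nearly independent subsystems (Hempel et al., 2021). Fornace and Lindsey (2025) bound the compression error of finite reversible chains through a column selection problem.

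In combinatorics, such a partition is the subject of a regularity lemma. Energy increments and quantization of the leading modes lead to a number of cells exponential in $R$ (Frieze and Kannan, 1999; Szegedy, 2011; Oveis Gharan and Trevisan, 2015). Entropy increments give polynomial bounds for the cut norm, which tests only bounded observables (Tao, 2006; Fox, 2011; Moshkovitz and Shapira, 2019). That norm permits masking, since it overlooks all modes living on a set of small probability. To our knowledge no polynomial bound was known for the operator norm, even with additive error.

For random walks on abelian groups, Chang's lemma says that the large spectrum has logarithmically many generators (Chang, 2002; Impagliazzo et al., 2014). Our results are a form of that statement without a group. The main proof starts from Maurey's sampling argument (Pisier, 1981), which Croot and Sisask (2010) applied to convolutions. It also uses the Poisson representation of Li and El Gamal (2018), the expander partitions of Oveis Gharan and Trevisan (2014), and Shapley–Folkman rounding (Starr, 1969).

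The deterministic information bottleneck is due to Strouse and Schwab (2017), and Schmitt et al. (2023) relate bottleneck encoders to transfer operators. For *randomized* encoders, the link between information ratios and maximal correlation is classical (Ahlswede and Gács, 1976; Anantharam et al., 2013). We prove a version for deterministic threshold splits. It resembles the converse to the expander mixing lemma (Bilu and Linial, 2006), but has no logarithmic loss.

## 3 Preliminaries

**The coupling and its operator.** Let $(X,X')$ be a pair of states in a standard Borel space $\mathcal X$, with marginals $\mu$ and $\mu'$. The transfer operator $T:L^2(\mu')\to L^2(\mu)$ is $Tg(x)=\mathbb E[g(X')\mid X=x]$. Its adjoint $T^*$ is the operator of the reversed coupling $(X',X)$. The least mean squared error in predicting $g(X')$ from $X$ is
$$\mathcal E(g)=\mathbb E\big(g(X')-Tg(X)\big)^2=\|g\|^2-\|Tg\|^2 .$$
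We write $\mathcal E^*(f)=\|f\|^2-\|T^*f\|^2$ for its reversed counterpart.

**Size.** When $T$ is Hilbert–Schmidt, with singular values $1=\sigma_0\ge\sigma_1\ge\cdots$, put
$$R=\|T\|_{\rm HS}^2=\sum_j\sigma_j^2=1+\chi^2(X;X').$$
Entropy $H$ and mutual information $I$ are measured in nats. Jensen's inequality gives $I(X;X')\le\log R$. The letter $C$ denotes an absolute constant that may change between appearances.

**Algebras and Markov state models.** A countably valued map $\phi$ partitions $\mathcal X$ into *cells*. Let $P$ and $P'$ be the conditional expectations given $\phi$ in $L^2(\mu)$ and $L^2(\mu')$, and let $P^\perp=1-P$. The operator of the pair $(\phi(X),\phi(X'))$ is $T_\phi=PTP'$.

If $\mu=\mu'$, the coupling defines a stationary Markov chain $(X_t)$. Its *Markov state model* is the stationary chain $(Z_t)$ on the cells whose consecutive pairs have the law of $(\phi(X),\phi(X'))$. We lift it to $\mathcal X$ by drawing $\hat X_t$ from $\mu(\cdot\mid\phi=Z_t)$, independently given $(Z_t)$.

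## 4 Framework and Results

### 4.1 General Budget Results

**What the coordinates must preserve.** We ask that no observable become appreciably harder to predict.

**Definition 4.1.** A map $\phi$ is *forward $\varepsilon$-faithful* if, for every $g\in L^2(\mu')$,
$$\mathbb E\big(g(X')-\mathbb E[g(X')\mid\phi(X)]\big)^2\le(1+\varepsilon)\,\mathcal E(g).$$
It is *$\varepsilon$-faithful* if this also holds for the reversed coupling.

By Pythagoras, the forward condition is equivalent to
$$\|P^\perp Tg\|^2\le\varepsilon\,\mathcal E(g)\qquad\text{for all }g. \tag{1}$$
Adding coordinates preserves it. It also excludes masking: a unit singular function with singular value $\sigma$ lies within squared distance $\varepsilon(1-\sigma^2)/\sigma^2$ of the functions of $\phi$.

**Theorem 4.2 (A logarithmic budget suffices).** *For every Hilbert–Schmidt coupling and every $\varepsilon\in(0,1]$, there is an $\varepsilon$-faithful map $\phi:\mathcal X\to\{0,1\}^m$ with*
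$$m\le \frac{C}{\varepsilon}\log(2R).$$

The sketch and the full proof are in Appendix B. For comparison, consider a chain on $n$ states that stays put with probability $\sqrt{2\varepsilon}$ and otherwise resamples uniformly. It has $R=1+2\varepsilon(n-1)$, and a span needs all $(R-1)/(2\varepsilon)$ nonconstant modes to reach squared error $\varepsilon$.

**From one step to the whole dynamics.** Faithfulness concerns a single transition, but it controls the entire process.

**Theorem 4.3 (Spectrum and paths).** *Let $\phi$ be $\varepsilon$-faithful, with $\varepsilon\le1$.*

*(i) If $T$ is compact, the singular values $\hat\sigma_j$ of $T_\phi$ satisfy, for every $j$,*
$$1-\sigma_j^2\le1-\hat\sigma_j^2\le(1+\varepsilon)^2(1-\sigma_j^2).$$

*(ii) Suppose $\mu=\mu'$. Let $n\ge1$, let $f_0,f_n\in L^2(\mu)$, and let $|f_t|\le1$ for $0<t<n$. Then*
$$\Big|\mathbb E\prod_{t=0}^nf_t(X_t)-\mathbb E\prod_{t=0}^nf_t(\hat X_t)\Big|\le\sqrt{5\varepsilon}\,\|f_0\|\,\|f_n\| .$$
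*If all the $f_t$ are functions of $\phi$, the factor $\sqrt{5\varepsilon}$ improves to $\varepsilon$.*

Taking $f_t=1$ at the intermediate times gives
$$\sup_{n\ge1}\|T^n-T_\phi^n\|\le\sqrt{5\varepsilon},\qquad \sup_{n\ge1}\|PT^nP-T_\phi^n\|\le\varepsilon .$$
The second inequality is the Chapman–Kolmogorov test, passed at all lags simultaneously. Taking every $f_t$ to be the indicator of $A^c$ shows that the distribution function of the hitting time of $A$ is reproduced to within $\sqrt{5\varepsilon}$. This holds even when $A$ is much smaller than a cell.

For a reversible continuous-time process, the singular values are eigenvalues. Part (i) then recovers every implied timescale longer than the lag to relative accuracy $O(\varepsilon)$, however long that timescale is.

**The budget cannot be lowered.** Product systems already require it.

**Proposition 4.4.** *Let $\varepsilon\le1/4$, and let the system consist of $N$ independent symmetric bits, each with one-step correlation $2\sqrt\varepsilon$. Every $\phi$ with $\|P^\perp T\|^2\le\varepsilon$ satisfies*
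$$H(\phi(X))\ge\frac{3}{32\,\varepsilon}\log R .$$

The hypothesis follows from either faithfulness or $\|T-T_\phi\|^2\le\varepsilon$. Since $N$ is arbitrary, Theorem 4.2 is optimal up to its constant throughout the range $R\ge2$, $\varepsilon\le1/4$.

### 4.2 Connection with Other Objectives

**The $\chi^2$ score can mask.** Kozdoba and Mannor select $\phi$ by maximizing $\|T_\phi\|_{\rm HS}^2$. At finite precision, this score can prefer many faint modes to one dominant mode.

**Proposition 4.5.** *There are finite reversible chains with arbitrarily large $R$, and budgets $m\ge R/7$, with the following property. One nonconstant mode has eigenvalue $0.9$, and all the others have eigenvalues in $[0,0.1]$. Yet every maximizer of $\|T_\phi\|_{\rm HS}^2$ over $\phi:\mathcal X\to\{0,1\}^m$ is independent of the dominant mode.*

**The Shannon score does not.** For maps of finite entropy, consider the deterministic information bottleneck
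$$J_\gamma(\phi)=I(\phi(X);X')-\gamma H(\phi(X)).$$
This score also depends only on the generated algebra. Call $\phi$ *stable* if no split of one cell into two increases $J_\gamma$. Every maximizer is stable.

**Theorem 4.6 (Local optima do not mask).** *Assume only that $I(X;X')<\infty$. Let $\varepsilon\in(0,1]$ and $\gamma=\varepsilon/4000$. Every stable map is forward $\varepsilon$-faithful. A stable map with $J_\gamma(\phi)\ge0$ exists, and every such map satisfies*
$$H(\phi(X))\le\frac{4000}{\varepsilon}\,I(X;X').$$

For a stationary chain, pairing this map with its reversed counterpart gives an $\varepsilon$-faithful map at twice the entropy bound. Theorem 4.6 bounds the average code length. Theorem 4.2 bounds the number of cells, which takes a separate argument because rare cells cannot simply be discarded.

On a finite state space the proof gives an algorithm. In each cell, compute the leading nonconstant singular function of the conditional coupling, and split at one of its thresholds if this increases $J_\gamma$. The procedure stops after fewer than $|\mathcal X|$ splits. Its output is forward $\varepsilon$-faithful and satisfies the entropy bound.

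## 5 Examples

**Slow variables in a fast bath.** Take independent Brownian motions on $N$ circles, with leading nontrivial singular values $\rho_1,\dots,\rho_N$. Then $d^*=N$ whatever the rates, while
$$\log R=\sum_i\log\sum_{k\in\mathbb Z}\rho_i^{2k^2}.$$
A fast component contributes about $2\rho_i^2$. The bath may therefore be arbitrarily large, provided these contributions have a bounded sum.

**Interacting components.** Consider the generator $\Delta-\nabla V\cdot\nabla$ on the $N$-torus, with $V$ smooth, observed at lag $\tau$. It is unitarily equivalent to $\Delta-\frac14|\nabla V|^2+\frac12\Delta V$. The min–max principle gives
$$\log R\le\tau\sup\Delta V+N\log\sum_{k\in\mathbb Z}e^{-2\tau k^2}.$$
For bounded-degree interactions of any fixed strength, $O(N/\varepsilon)$ bits thus suffice at a fixed lag. The bound survives any injective measurable observation of the state, since $R$ does.

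**Graphs.** The random walk on a $d$-regular graph with $n$ vertices has $R=n/d$. Hence the vertices can be partitioned into $(2n/d)^{C/\delta^2}$ parts so that averaging the adjacency matrix over blocks changes it by at most $\delta d$ in spectral norm.

**Groups.** Let $X$ be uniform on $\mathbb F_2^n$, and let $X'-X$ be independent of $X$ and uniform on a set of density $\alpha$. Then $I(X;X')=\log(1/\alpha)$. Linearly independent characters are independent symmetric bits. Theorem 4.6 with $\varepsilon=\rho^2/4$, combined with the proof of Proposition 4.4, shows that the characters with eigenvalue of modulus at least $\rho$ span a space of dimension $O(\rho^{-2}\log(1/\alpha))$. This is Chang's lemma for $\mathbb F_2^n$.

## 6 Conclusion, Limitations, and Future Work

Every Hilbert–Schmidt transfer operator is carried, to relative accuracy $\varepsilon$, by an algebra with $O(\varepsilon^{-1}\log2R)$ binary generators. The resulting Markov state model is accurate at every horizon, and the order of the budget cannot be improved.

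These are statements about the population law, and they do not bound the data needed to learn $\phi$. The number of states is polynomial in $R$, so it can still be exponential in the number of components, as Proposition 4.4 shows it must be. The cells need not have simple boundaries in the observed coordinates, and the constants are large and unoptimized. Finding conditions under which a parametric encoder attains the budget is a natural next problem.

# Supplementary Material

## Contents

- **A. A coarse partition.** A Poincaré inequality with a constant polynomial in $R$.
- **B. Proof of Theorem 4.2.** A random partition, its derandomization, and the passage to general state spaces.
- **C. Proof of Theorem 4.3.** Why relative errors do not accumulate.
- **D. Proof of Theorem 4.6.** A Cheeger inequality for mutual information.
- **E. The two lower bounds.** Proofs of Propositions 4.4 and 4.5.

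## A. A Coarse Partition

In this appendix $X$ and $X'$ take finitely many values. Write $\mathcal Y$ for the support of $\mu'$ and $p(y\mid x)$ for the transition probabilities. The argument follows the idea of Oveis Gharan and Trevisan (2014). We prove the form we need.

**Lemma A.1.** *Let $\kappa=18(8R)^4$. There is a partition $\mathcal Q$ of $\mathcal Y$ into at most $2R$ cells such that, for every $g$,*
$$\|g-\mathbb E_{\mu'}[g\mid\mathcal Q]\|^2\le\kappa\,\mathcal E(g).$$

*Proof.* The symmetric weights $q(y,y')=\sum_x\mu(x)p(y\mid x)p(y'\mid x)$ have marginals $\mu'$, and
$$\mathcal E(g)=\tfrac12\sum_{y,y'} q(y,y')\big(g(y)-g(y')\big)^2.$$
Put $\Phi(A)=q(A,A^c)/\mu'(A)$. Normalized indicators of disjoint nonempty sets $A_i$ are orthonormal, so
$$\sum_i\big(1-\Phi(A_i)\big)\le\operatorname{tr}T^*T=R. \tag{2}$$

*The cores.* Let $\beta=1/(8R)$. Call a positive integer $\ell\le4R$ *feasible* if there are $\ell$ disjoint nonempty sets, each with $\Phi\le\ell\beta$. The whole space shows that $1$ is feasible. A feasible $\ell$ has $\ell\beta\le1/2$, so (2) gives $\ell\le2R$.

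Let $\ell$ be the largest feasible integer. Since $\ell+1\le4R$, no $\ell+1$ disjoint nonempty sets all have $\Phi\le(\ell+1)\beta$. Choose sets $A_1,\dots,A_\ell$ witnessing feasibility, with minimal total cardinality.

Split some $A_i$ into nonempty sets $B$ and $B'$. By minimality, both have $\Phi>\ell\beta$. By maximality of $\ell$, at least one has $\Phi>(\ell+1)\beta$. Since $\Phi(A_i)\le\ell\beta$,
$$\big(\Phi(B)-\ell\beta\big)\mu'(B)+\big(\Phi(B')-\ell\beta\big)\mu'(B')\le2q(B,B').$$
Consequently
$$q(B,B')\ge\tfrac\beta2\min\{\mu'(B),\mu'(B')\}. \tag{3}$$

*The cells.* Among partitions with $Q_i\supseteq A_i$, choose one minimizing $\sum_{i<j}q(Q_i,Q_j)$. A nonempty set $B\subseteq Q_i\setminus A_i$ is disjoint from all the cores, so $\Phi(B)>\ell\beta$. Moving it to another cell cannot lower the sum, so $q(B,Q_j)\le q(B,Q_i\setminus B)$ for $j\ne i$. Hence
$$q(B,Q_i\setminus B)\ge q(B,B^c)/\ell\ge\beta\mu'(B). \tag{4}$$

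Now let $B\subseteq Q_i$ satisfy $\mu'(B\cap A_i)\le\mu'(A_i)/2$, and put $\partial B=q(B,Q_i\setminus B)$. Inequalities (3) and (4) give
$$\mu'(B\cap A_i)\le\frac2\beta\,\partial B,\qquad \beta\mu'(B\setminus A_i)\le\partial B+\mu'(B\cap A_i).$$
Since $\beta\le1/8$, it follows that $\mu'(B)\le3\beta^{-2}\partial B$.

*The Poincaré inequality.* Let $a_i$ be a median of $g$ on $A_i$, and let $h$ be either $(g-a_i)_+$ or $(g-a_i)_-$, restricted to $Q_i$. Write $\mathcal E_i$ for the part of $\mathcal E$ coming from pairs inside $Q_i$. Integrating the last inequality over the level sets of $h^2$, and then using Cauchy–Schwarz,
$$\|h\|^2\le\frac{3}{2\beta^2}\sum_{y,y'\in Q_i}q(y,y')\,|h(y)^2-h(y')^2|\le\frac3{\beta^2}\sqrt{2\,\mathcal E_i(h)}\,\|h\|.$$
Thus $\|h\|^2\le\kappa\,\mathcal E_i(h)$. The energies of the two choices of $h$ sum to at most $\mathcal E_i(g)$. Sum over $i$, and replace each $a_i$ by the cell mean, which can only lower the error. ∎

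## B. Proof of Theorem 4.2

*Sketch.* The average of $g$ over $k$ independent futures of $x$ estimates $Tg(x)$ with mean squared error $\mathcal E(g)/k$. The futures do not depend on $g$, so they could serve as a label for $x$. To make the label short, all states draw their futures from one shared random pool.

Some futures lie deep in the pool and are expensive to name. Most of these are replaced by their cell in the coarse partition, and the remaining ones are reweighted. The large constant $\kappa$ then affects the size of the pool rather than the error. This gives a random partition. We make it deterministic by assigning different states to different realizations, so that the numbers of cells add instead of multiplying. The full argument follows.

The first two lemmas concern finite couplings.

**Lemma B.1.** *For every integer $k\ge1$ there is a random partition of $\mathcal X$, always with at most $(2R)^{Ck}$ cells, such that*
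$$\mathbb E\|P^\perp Tg\|^2\le\frac{12}k\,\mathcal E(g)\qquad\text{for every }g.$$

*Proof.* Take $\mathcal Q$ and $\kappa$ from Lemma A.1. Define
$$w(y)=\frac1{\mu'(y)}\sum_x\mu(x)p(y\mid x)^2,\qquad\text{so that}\qquad\sum_yw(y)=R.$$

*The pool.* Let $\Pi=\{(y_j,t_j)\}$ be a Poisson process on $\mathcal Y\times(0,\infty)$, with unit rate on each line. Give point $j$ the weight
$$u_j=\max\Big\{1,\frac{t_j}{k\kappa\,w(y_j)}\Big\}.$$
Given $\Pi$, let the $\xi_j$ be independent Bernoulli variables with means $1/u_j$.

Fix $x$. The finite values among $t_j/p(y_j\mid x)$ form a unit-rate Poisson process. Its marks $y_j$ are independent samples from $p(\cdot\mid x)$, and they are independent of the arrival times. Let $j_1,\dots,j_k$ be its first $k$ points, with arrival times $s_1,\dots,s_k$ and marks $Y_1,\dots,Y_k$.

*The label.* Let $S(x)=\{j_i:\xi_{j_i}=1\}$ and $L=2^kk\kappa$. Say that $x$ *overflows* if $\prod_{j\in S(x)}u_j>L$. The label of $x$ has two parts:

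- the list of the $\mathcal Q$-cells of $Y_1,\dots,Y_k$;
- the set $S(x)$, replaced by the empty set if $x$ overflows.

Partition the states by their labels.

*The error.* Fix $g$, and put $c=\mathbb E_{\mu'}[g\mid\mathcal Q]$ and $h=g-c$. Then $\|h\|^2\le\kappa\,\mathcal E(g)$. Define
$$\bar c(x)=\frac1k\sum_ic(Y_i),\qquad \hat g(x)=\bar c(x)+\frac1k\sum_i\xi_{j_i}u_{j_i}h(Y_i).$$
For each realization of $(\Pi,\xi)$, the predictor that equals $\bar c$ on overflowing states and $\hat g$ elsewhere is a function of the label. Its error therefore bounds $\|P^\perp Tg\|$.

Given $\Pi$, the variable $\hat g(x)$ has mean $k^{-1}\sum_ig(Y_i)$ and variance $k^{-2}\sum_i(u_{j_i}-1)h(Y_i)^2$. Averaged over $\Pi$ and $x\sim\mu$, the squared distance of this mean from $Tg(x)$ is $\mathcal E(g)/k$. For the variance, note that
$$u_{j_i}-1\le\frac{s_i\,p(Y_i\mid x)}{k\kappa\,w(Y_i)},\qquad\mathbb Es_i=i\le k.$$
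By independence of $s_i$ and $Y_i$, the averaged variance is at most
$$\frac1{k\kappa}\sum_{x,y}\mu(x)\frac{p(y\mid x)^2}{w(y)}h(y)^2=\frac{\|h\|^2}{k\kappa}\le\frac{\mathcal E(g)}k .$$
Thus $\mathbb E\|\hat g-Tg\|^2\le2\mathcal E(g)/k$.

Since $\mathbb E[u_j^{\xi_j}\mid\Pi]\le2$, Markov's inequality bounds the probability of overflow given $\Pi$ by $1/(k\kappa)$, for every $x$. The predictor $\bar c$ depends only on $\Pi$, and Jensen's inequality gives
$$\mathbb E\|\bar c-Tg\|^2\le\mathbb E\big(c(X')-Tg(X)\big)^2\le2\|h\|^2+2\mathcal E(g)\le4\kappa\,\mathcal E(g).$$
Overflow therefore contributes at most $4\mathcal E(g)/k$. In total, $\mathbb E\|P^\perp Tg\|^2\le6\mathcal E(g)/k$.

*The number of labels.* The first part of a label has at most $(2R)^k$ values. The second is a set $S$ with $|S|\le k$ and $\prod_{j\in S}u_j\le L$. With $z=1/(\kappa R)\le1$, the number of such sets is at most
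$$L^2z^{-k}\sum_{S\text{ finite}}\ \prod_{j\in S}zu_j^{-2}=L^2z^{-k}\prod_j\big(1+zu_j^{-2}\big).$$
By the exponential formula for Poisson processes, the last product has expectation
$$\exp\Big(z\sum_y2k\kappa\,w(y)\Big)=e^{2k}.$$
The expected number of labels is thus at most
$$K_0=(2R)^k\,(2^kk\kappa)^2\,(\kappa R)^k\,e^{2k}\le(2R)^{Ck}.$$
Condition on having at most $2K_0$ labels. This event does not depend on $g$ and has probability at least $1/2$, so conditioning at most doubles each expected error. ∎

For $F:\mathcal X\to\mathbb R^D$ and a partition $\mathcal P$, let $W(\mathcal P)=\mathbb E_\mu\operatorname{Cov}(F\mid\mathcal P)$ be the within-cell covariance matrix.

**Lemma B.2.** *Let $\mathcal P$ be a random partition with at most $K$ cells. There is a deterministic partition $\mathcal P_*$ with at most $(D^2+1)K+D^2$ cells and $W(\mathcal P_*)\preceq\mathbb EW(\mathcal P)$.*

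*Proof.* By Carathéodory's theorem, $\mathbb EW(\mathcal P)$ is a convex combination of the matrices $W(\mathcal P_l)$ of at most $D^2+1$ realizations. Put $F_l=\mathbb E_\mu[F\mid\mathcal P_l]$ and
$$W_{x,l}=\mu(x)\big(F(x)-F_l(x)\big)\big(F(x)-F_l(x)\big)^{\!\top}.$$
Consider the polytope of nonnegative arrays $(\theta_{x,l})$ satisfying
$$\sum_l\theta_{x,l}=1\ \text{ for each }x,\qquad\sum_{x,l}\theta_{x,l}W_{x,l}=\mathbb EW(\mathcal P).$$
It is nonempty, because the Carathéodory weights can be used in every row. A vertex has at most $|\mathcal X|+D^2$ nonzero entries, so at most $D^2$ of its rows have more than one nonzero entry.

Give each of these exceptional states its own cell. Every other state $x$ has a single index $l(x)$ with $\theta_{x,l(x)}=1$. Label it by $l(x)$ and by its cell in $\mathcal P_{l(x)}$.

The predictor equal to $F(x)$ on exceptional states and to $F_{l(x)}(x)$ elsewhere is constant on the new cells. Its error matrix is at most $\mathbb EW(\mathcal P)$, since the omitted terms are positive semidefinite. Conditional expectation does at least as well in every direction. ∎

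**Finite couplings.** Fix $k\ge2$. Let $\psi_1,\dots,\psi_D$ be the right singular functions with $\sigma^2>1/k$, so that $D\le kR$. Apply Lemma B.2 to $F=(T\psi_j)_{j\le D}$ and the random partition of Lemma B.1. We obtain a partition with at most $(2R)^{Ck}$ cells such that
$$\|P^\perp Tg_1\|^2\le\frac{12}k\,\mathcal E(g_1)\qquad\text{for all }g_1\in\operatorname{span}(\psi_1,\dots,\psi_D).$$
For $g_2$ orthogonal to this span, $\|Tg_2\|^2\le\mathcal E(g_2)/(k-1)\le2\mathcal E(g_2)/k$. Also $\mathcal E(g_1+g_2)=\mathcal E(g_1)+\mathcal E(g_2)$. The triangle inequality and Cauchy–Schwarz now give (1) with constant $14/k$.

**General couplings.** Let $V=\ker(1-T^*T)$. Since $T$ is compact, $V$ is finite dimensional, and there is $\lambda>0$ with $\mathcal E(g)\ge\lambda\|g\|^2$ on $V^\perp$.

If $g\in V$, then $g(X')=Tg(X)$ almost surely. Every bounded Borel function of $g$ then also lies in $V$. By finite dimensionality, $g$ and $Tg$ take finitely many values outside null sets.

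Given $\eta>0$, we can therefore choose finite partitions $\mathcal A$ and $\mathcal B$ that make $TV$ and $V$ measurable, respectively, and for which $T_0=P_{\mathcal A}TP'_{\mathcal B}$ satisfies $\|T-T_0\|\le\eta$. For the last requirement, approximate finitely many singular functions by simple functions.

The operator $T_0$ belongs to a finite coupling, and $\|T_0\|_{\rm HS}^2\le R$. The finite case gives a coarsening of $\mathcal A$ with at most $(2R)^{Ck}$ cells and
$$\|P^\perp T_0g\|^2\le\frac{14}k\big(\|g\|^2-\|T_0g\|^2\big)\qquad\text{for all }g\in L^2(\mu').$$
For $g\in V$ we have $T_0g=Tg$, and hence $P^\perp Tg=0$. For $g\in V^\perp$ we have $\|g\|^2-\|T_0g\|^2\le\mathcal E(g)+2\eta\|g\|^2$, and hence
$$\|P^\perp Tg\|\le\Big(\sqrt{\tfrac{14}k\big(1+\tfrac{2\eta}\lambda\big)}+\tfrac\eta{\sqrt\lambda}\Big)\sqrt{\mathcal E(g)}.$$
Neither side of (1) changes when an element of $V$ is added to $g$. For small $\eta$, then, (1) holds with constant $15/k$. The number of cells does not depend on $\eta$ or $\lambda$.

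Take $k=\lceil15/\varepsilon\rceil$, repeat the construction for the reversed coupling, and write the pair of cell labels in binary. This proves Theorem 4.2. ∎

## C. Proof of Theorem 4.3

*Singular values.* Faithfulness states that
$$T^*PT\succeq(1+\varepsilon)T^*T-\varepsilon,\qquad TP'T^*\succeq(1+\varepsilon)TT^*-\varepsilon.$$
By the min–max principle, the first inequality gives $1-\sigma_j(PT)^2\le(1+\varepsilon)(1-\sigma_j^2)$. Multiplying the second by $P$ on both sides gives, in the same way, $1-\hat\sigma_j^2\le(1+\varepsilon)(1-\sigma_j(PT)^2)$. Finally $\hat\sigma_j\le\sigma_j$, since projections are contractions. This proves (i).

*A Poincaré inequality.* Now let $\mu=\mu'$, so that $P=P'$. Since $0\preceq T^*T\preceq1$, both $\mathcal E^*(Tu)$ and $\|u-T^*Tu\|^2$ are at most $\mathcal E(u)$. Faithfulness for the reversed coupling therefore gives
$$\|P^\perp u\|\le\|P^\perp T^*Tu\|+\|u-T^*Tu\|\le2\sqrt{\mathcal E(u)}. \tag{5}$$

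*Paths.* Propagate backward with the true operator and forward with the model. Put $u_n=f_n$ and $v_0=f_0$, and for $0<t<n$ put
$$u_t=f_t\,Tu_{t+1},\qquad v_t=f_t\,T_\phi^*v_{t-1}.$$
The true expectation is $\langle v_0,Tu_1\rangle$, and the model expectation is $\langle v_{n-1},T_\phi u_n\rangle$. Since $\langle v_{t-1},T_\phi u_t\rangle=\langle v_t,Tu_{t+1}\rangle$, their difference telescopes to
$$\sum_{t=0}^{n-1}\langle v_t,(T-T_\phi)u_{t+1}\rangle=\sum_{t=0}^{n-1}\Big(\langle P^\perp v_t,P^\perp Tu_{t+1}\rangle+\langle P^\perp T^*Pv_t,P^\perp u_{t+1}\rangle\Big). \tag{6}$$

Define nonnegative numbers by
$$a_t^2=\|P^\perp v_t\|^2,\qquad b_t^2=\mathcal E^*(Pv_t),\qquad e_t^2=\mathcal E(u_{t+1}).$$
These measure losses of squared norm along the two sequences. Indeed, $\|u_t\|\le\|Tu_{t+1}\|$ and $\|v_{t+1}\|\le\|T^*Pv_t\|$, while $a_t^2+b_t^2=\|v_t\|^2-\|T^*Pv_t\|^2$. Summing,
$$\sum_te_t^2\le\|f_n\|^2,\qquad\sum_t(a_t^2+b_t^2)\le\|f_0\|^2 .$$
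By faithfulness and (5), the $t$-th term of (6) has modulus at most
$$\sqrt\varepsilon\,(a_t+2b_t)\,e_t\le\sqrt{5\varepsilon}\,\sqrt{a_t^2+b_t^2}\;e_t.$$
Cauchy–Schwarz gives the first claim of (ii).

If every $f_t$ is a function of $\phi$, then $a_t=0$ and $P^\perp u_n=0$. For $t<n-1$ we also have
$$\|P^\perp u_{t+1}\|\le\|P^\perp Tu_{t+2}\|\le\sqrt\varepsilon\,e_{t+1}.$$
The modulus of (6) is then at most $\varepsilon\sum_{t<n-1}b_te_{t+1}\le\varepsilon\|f_0\|\|f_n\|$. ∎

## D. Proof of Theorem 4.6

**Lemma D.1.** *Let $(X,Y)$ be any coupling, and let $f(X)$ be square integrable. Suppose that*
$$I(\mathbf 1_S(X);Y)\le\gamma H(\mathbf 1_S(X))$$
*for all sets $S$ of the form $\{f>t\}$ or $\{f<t\}$. Then $\operatorname{Var}\mathbb E[f(X)\mid Y]\le2000\,\gamma\operatorname{Var}f(X)$.*

*Proof.* Consider such a set $S$, with probability $a\in(0,1/2]$, and let $u=\Pr(X\in S\mid Y)$. The function
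$$\psi(u)=u\log(u/a)-u+a$$
is nonnegative and is at most the binary relative entropy of $u$ from $a$. Therefore
$$\mathbb E\psi(u)\le\gamma\,a\log(e/a).$$
Let $\theta=e^{3/2}\sqrt a$, and decompose $u-a=v+r$, where
$$v=(u-a)\mathbf 1_{u>\theta},\qquad r=(u-a)\mathbf 1_{u\le\theta}.$$
When $u>\theta$, we have $\psi(u)\ge\frac u2\log(e/a)$. When $u\le\theta$, Taylor's formula with $\psi''(s)=1/s$ gives $\psi(u)\ge(u-a)^2/(2\theta)$. Using $a^{1/4}\log(e/a)\le4e^{-3/4}$, we obtain
$$0\le v\le1,\qquad\mathbb Ev\le2\gamma a,\qquad\mathbb Er^2\le17\gamma a^{5/4}.$$

Subtract a median from $f$. Let $h$ be its positive or negative part, and assume by scaling that $\|h\|=1$. Apply the decomposition to each set $\{h>t\}$, whose probability $a_t$ is at most $\min\{1/2,t^{-2}\}$. Null level sets contribute nothing. Then
$$\mathbb E[h\mid Y]-\mathbb Eh=\int_0^\infty v_t\,dt+\int_0^\infty r_t\,dt .$$
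Since $0\le v_t\le1$, we have $(\int v_t\,dt)^2\le2\int tv_t\,dt$. The first integral thus has squared $L^2$ norm at most $4\gamma\int ta_t\,dt=2\gamma$. By Minkowski's inequality, the second has norm at most
$$\sqrt{17\gamma}\int_0^\infty a_t^{5/8}\,dt\le5\sqrt{17\gamma}.$$

A median lies within one standard deviation of the mean, so $\|f_+\|+\|f_-\|\le2\sqrt{\operatorname{Var}f}$. The claim follows because $4(\sqrt2+5\sqrt{17})^2<2000$. ∎

*Stable maps are faithful.* By the chain rule, splitting a cell $A$ along a set $S$ changes $J_\gamma$ by
$$\mu(A)\Big(I\big(\mathbf 1_S(X);X'\mid X\in A\big)-\gamma H\big(\mathbf 1_S(X)\mid X\in A\big)\Big).$$
If $\phi$ is stable, Lemma D.1 therefore applies to the coupling conditioned on $X\in A$. Its squared maximal correlation is at most $2000\gamma=\varepsilon/2$.

Maximal correlation is symmetric in the two variables, and conditioning on $X\in A$ does not change the transition kernel. Hence, for every $g$,
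$$\operatorname{Var}\big(Tg(X)\mid A\big)\le\frac\varepsilon2\operatorname{Var}\big(g(X')\mid A\big).$$
Averaging over cells gives $\|P^\perp Tg\|^2\le\frac\varepsilon2\big(\|P^\perp Tg\|^2+\mathcal E(g)\big)$, which implies (1).

On a finite space, the maximal correlation in a cell is attained by its leading nonconstant singular function. Lemma D.1 uses only the thresholds of that function, which justifies the algorithm of Section 4.2.

*Existence.* For a partition $\mathcal P$ of finite entropy, let $s(\mathcal P)\le I(X;X')$ be the supremum of $J_\gamma$ over its refinements. Start from the trivial partition $\mathcal P_0$, and choose successive refinements with
$$J_\gamma(\mathcal P_{n+1})\ge\max\big\{J_\gamma(\mathcal P_n),\,s(\mathcal P_n)-2^{-n}\big\}.$$
All these scores are nonnegative, so all the entropies are at most $I(X;X')/\gamma$.

The functions $-\log\mu(\mathcal P_n(x))$ therefore increase to an integrable limit. It follows that the common refinement $\mathcal P_\infty$ is countable up to a null set, with entropy $\lim H(\mathcal P_n)$. Mutual information increases under refinement, so
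$$J_\gamma(\mathcal P_\infty)\ge\lim J_\gamma(\mathcal P_n)\ge\lim s(\mathcal P_n)\ge s(\mathcal P_\infty).$$
Thus $\mathcal P_\infty$ is stable and has nonnegative score. Finally, $J_\gamma(\phi)\ge0$ implies $\gamma H(\phi(X))\le I(X;X')$ by data processing. ∎

## E. The Two Lower Bounds

*Proof of Proposition 4.4.* Each bit $x_i\in\{\pm1\}$ satisfies $Tx_i=2\sqrt\varepsilon\,x_i$. The hypothesis gives $\|P^\perp x_i\|^2\le1/4$, and so $\|Px_i\|^2\ge3/4$. By independence of the bits and Pinsker's inequality,
$$H(\phi(X))\ge\sum_iI(X_i;\phi(X))\ge\frac12\sum_i\|Px_i\|^2\ge\frac{3N}8 .$$
On the other hand, $\log R=N\log(1+4\varepsilon)\le4\varepsilon N$. ∎

*Proof of Proposition 4.5.* Let $N\ge9$, $M=2^{N-8}$ and $m=N+M$. A state is a pair $(a,b)$, with $a=(z,w)\in\{\pm1\}^N\times\{\pm1\}^M$ and $b\in\{\pm1\}$. The stationary law is uniform. One step does the following:

- with probability $0.9$, keep $b$ and redraw $a$ uniformly;
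- with probability $0.1$, redraw $b$, keep $z$, and pass each $w_i$ independently through a binary symmetric channel of correlation $M^{-1/2}$.

The characters are eigenfunctions. The bit $b$ has eigenvalue $0.9$. A nonconstant character $\chi(a)$ with $s$ factors from $w$ has eigenvalue $\lambda_\chi=0.1\,M^{-s/2}$, and $b\chi(a)$ has eigenvalue $0$. Thus
$$R=1.81+0.01\big(2^N(1+1/M)^M-1\big)\le7m,$$
and $R\to\infty$ with $N$.

Let $F(a)=(\lambda_\chi\chi(a))_\chi$. If $a$ and $a'$ differ in $z$, the characters of $z$ give $|F(a)-F(a')|^2\ge0.04\cdot2^{N-1}$. If they agree in $z$ and differ in $w_i$, the characters $\chi(z)w_i$ give $|F(a)-F(a')|^2\ge0.04\cdot2^N/M$. In both cases the squared distance is at least $10.24$.

The map $\phi_0(a,b)=a$ uses $m$ bits and has score $1+\mathbb E|F|^2$. Any $m$-bit map satisfies
$$\|T_\phi\|_{\rm HS}^2\le\|PT\|_{\rm HS}^2=1+\mathbb E|F|^2+0.81\|Pb\|^2-\mathbb E|F-PF|^2 .$$

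Call a cell a *pair* if it equals $\{(a,1),(a,-1)\}$ for some $a$. Let $\theta$ be the fraction of states whose cell is not a pair. Then $\|Pb\|^2\le\theta$.

There are $2^{m+1}$ states and at most $2^m$ cells, so the states outside pairs occupy at most half as many cells as their number. At least half of them therefore lie in cells with two or more states. In such a cell, two independent uniform draws have different values of $a$ with probability at least $1/3$, so the variance of $F$ is at least $10.24/6$. Hence
$$\mathbb E|F-PF|^2\ge\frac{10.24}{12}\,\theta\ge0.85\,\theta.$$

The score of $\phi$ is thus at most that of $\phi_0$ minus $0.04\,\theta$. Every maximizer has $\theta=0$, so it is a function of $a$ alone and is independent of $b$. ∎
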